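# Goodness-of-fit tests for monotone Markov chains: A Dvoretzky–Kiefer–Wolfowitz inequality without stationarity

Claude

*Autonomous unpublished manuscript*

A Markov model can be checked by comparing the observed transitions with their conditional probabilities, cumulated over orthants. It is shown that, for every time-homogeneous, stochastically monotone first-order chain on the real line, the resulting Kolmogorov-type statistic satisfies $P(S_n>\lambda)\le C\exp\{-(2-\delta)\lambda^2\}$, where $C$ depends only on $\delta>0$ and the number of lags. This is Kiefer's inequality for independent data, with its optimal exponent. No stationarity, recurrence, mixing, smoothness or moment condition is imposed. AR(1) and ARCH(1) processes are covered on their whole parameter spaces, as are all equidistantly sampled scalar homogeneous diffusions. The oscillation modulus obeys the same bound as for independent data. For monotone chains, this gives a functional central limit theorem under stationarity and ergodicity alone, finite-sample tests of composite hypotheses with root-$n$ power, and a uniform rate for isotonic estimation of the transition law. The inequality fails without monotonicity, and also for monotone chains of order two. The proof rests on a partition of the state space which is refined along the trajectory.

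## 1. Introduction

Let $X_{1-p},\ldots,X_n$ be observations from a real-valued Markov chain with transition distribution function $F(y\mid x)$, and put $\mathbb X_{t-1}=(X_{t-1},\ldots,X_{t-p})'$. Neumann and Paparoditis (2008) proposed to base model checks on the deviation process

$$U_n(x,y)=\frac1{\sqrt n}\sum_{t=1}^n I(\mathbb X_{t-1}\preceq x)\,[I(X_t\le y)-F(y\mid X_{t-1})] \tag{1.1}$$

and on $S_n=\sup_{x,y}|U_n(x,y)|$, where $\preceq$ is the coordinatewise order. For a chain of order $p$, $F(y\mid X_{t-1})$ is replaced by $F(y\mid\mathbb X_{t-1})$. They obtained limit theorems, with estimated parameters, for stationary AR($p$) and ARCH($p$) processes. To control the supremum, they established geometric weak dependence for each model, and then again for each bootstrap process.

For fixed $(x,y)$, however, (1.1) is a sum of bounded martingale differences, and it is bounded in probability whatever the dependence. This raises the question of what is really needed for the supremum. For independent data nothing is needed. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and its multivariate version by Kiefer (1961) hold for all distributions and all sample sizes. For adapted sequences there is no such inequality, because the sequence may carry out a binary search for a threshold; see Littlestone (1988), Rakhlin, Sridharan and Tewari (2015) and Section 2.4 below.

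Existing results exclude this behavior by stability or by smoothness. Koul and Stute (1999) assume stationarity and conditions on transition densities. Bae and Levental (1995), Nishiyama (2000) and Escanciano (2007) require conditional variances to be controlled by a deterministic metric or system of partitions. Park and Whang (2005) treat integrated processes that obey an invariance principle. Haghtalab, Roughgarden and Shetty (2021) and Mineiro and Howard (2023) obtain uniform rates from smoothness relative to a fixed reference measure. Inequalities for the empirical distribution function centered at the stationary law, such as that of Jerison (2026), address a different problem and necessarily involve the ergodic behavior of the chain.

We show that, for homogeneous first-order chains on the line, one qualitative property is enough, namely stochastic monotonicity (Daley (1968)). For all such chains, all initial distributions and all $n$,

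$$P(S_n>\lambda)\le C(p,\delta)\,e^{-(2-\delta)\lambda^2}. \tag{1.2}$$

The chain may be null recurrent, transient or explosive, and its transitions may be discrete or singular. Since the constant does not depend on the kernel, the bound applies unchanged to nearly integrated arrays and to monotone bootstrap processes. To our knowledge, not even a uniform law of large numbers was available for this class. We also obtain the oscillation bound known for independent data (cf. Stute (1984)). Both results hold for any adapted vector sequence whose coordinates are monotone chains, however the coordinates depend on each other.

The new step is a bracketing theorem. An interval is cut into pieces at the moment when the chain first enters it. Monotonicity allows the cuts to be placed so that each piece either has a smaller value of a potential which bounds its occupation time, or is unlikely to be entered. Sequential covers that are valid only with high probability were considered by Wu, Heidari, Grama and Szpankowski (2023), and the chaining that we apply to the brackets is standard.

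There are three limitations. General AR($p$) and ARCH($p$) processes with $p\ge2$ are not covered. Unknown parameters are handled by inverting tests, not by plugging in estimators. Finally, our constant in (1.2) is too large to provide critical values, which should be simulated.

Section 2 contains the assumptions, examples and counterexamples. The main results are stated in Section 3, and statistical consequences follow in Section 4. The bracketing theorem is proved in Section 5, and all other proofs are given in Section 6.

## 2. Assumptions and examples of processes

A real-valued sequence $(X_t)$ is said to be *of monotone type* if it satisfies one of the following conditions. The initial distribution is arbitrary.

(A1) $(X_t)$ is a time-homogeneous first-order Markov chain on a Borel set $\mathcal X\subseteq\mathbb R$, and $F(y\mid x)$ is nonincreasing in $x\in\mathcal X$ for every $y$.

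(A1′) The same holds with $F(y\mid x)$ nondecreasing in $x$.

(A1″) The sequence $(|X_t|)$ satisfies (A1).

A recursion $X_t=G(X_{t-1},\varepsilon_t)$, with i.i.d. innovations independent of the initial value, satisfies (A1) if $G$ is nondecreasing in its first argument and (A1′) if it is nonincreasing. In particular, i.i.d. sequences satisfy (A1). The main results are stated under the following assumption.

(A2) The $\mathbb R^d$-valued variables $Z_1,\ldots,Z_n$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and each of the $d$ coordinate sequences is of monotone type.

In (A2), the Markov property of a coordinate refers only to its own past. The vector sequence need not be Markovian.

### 2.1. Autoregressive processes

The process $X_t=\theta X_{t-1}+\varepsilon_t$ is of monotone type for every $\theta\in\mathbb R$ and every innovation law. So is $X_t=m(X_{t-1})+\varepsilon_t$ for any monotone, possibly discontinuous, function $m$.

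Consider also an AR($p$) process whose companion matrix has distinct real eigenvalues, of any modulus, with left eigenvectors $v_1,\ldots,v_p$. Each $v_i'\mathbb X_t$ is an AR(1) process. Hence (A2) holds for $Z_t=(v_1'\mathbb X_{t-1},\ldots,v_p'\mathbb X_{t-1},\varepsilon_t)$.

### 2.2. ARCH and GARCH processes

The process $X_t=(\theta_0+\theta_1X_{t-1}^2)^{1/2}\varepsilon_t$ satisfies (A1″) for all $\theta_0,\theta_1\ge0$. In the GARCH(1,1) model with nonnegative parameters, $\sigma_{t+1}^2=\theta_0+(\theta_1\varepsilon_t^2+\theta_2)\sigma_t^2$. Thus $Z_t=(\sigma_t^2,\varepsilon_t)$ satisfies (A2), whether or not a stationary solution exists.

### 2.3. Diffusions and count processes

A homogeneous strong Markov process with continuous paths in an interval, observed at equidistant times, satisfies (A1). Indeed, two independent copies cannot change their order without meeting, and they can be joined when they meet. This includes the Vasicek and Cox–Ingersoll–Ross models. Galton–Watson processes, INAR(1) processes and Lindley's recursion satisfy (A1) as well, although their innovations cannot be recovered from the data.

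### 2.4. Two processes for which the inequality fails

*Monotonicity cannot be dropped.* Let $X_0=1/2$ and $X_t=X_{t-1}+2^{-t-1}\varepsilon_t$, with independent symmetric signs $\varepsilon_t$. The state determines $t$, so this is a homogeneous chain. Let $\xi=\lim X_t$. Almost surely, $X_{t-1}\le\xi$ if and only if $\varepsilon_t=1$. For $p=1$ and $x=y=\xi$, the $t$th summand in (1.1) therefore equals $-\frac12I(\varepsilon_t=1,\varepsilon_{t+1}=-1)$. Hence $\mathrm ES_n\ge\sqrt n/8$. The same process is a time-inhomogeneous random walk, so homogeneity cannot be dropped either.

*Order one cannot be replaced by order two.* Let $X_{-1}=1$, $X_0=0$ and

$$X_t=(1-V_t)X_{t-1}+V_tX_{t-2},$$

with independent $V_t$ uniform on $(0,1)$. This recursion is increasing in both lags. The even terms increase and the odd terms decrease to a common limit $\xi$. For $p=2$, $x=(\xi,1)$ and $y=\xi$, the summands with even $t$ vanish. Those with odd $t$ equal $-W_t$, where $W_t=(\xi-X_{t-1})/(X_{t-2}-X_{t-1})$. The $W_t$ are identically distributed, and $W_t=V_t(1-W_{t+1})$ with independent factors. Thus $\mathrm EW_t=1/3$ and $\mathrm ES_n\ge\sqrt n/6$.

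## 3. The test statistic and its distribution

Under (A2), let $P_t$ be a regular conditional distribution of $Z_t$ given $\mathcal F_{t-1}$. Put $f_z=I(\cdot\preceq z)$ and

$$M_s(z)=\sum_{t=1}^s\Big[f_z(Z_t)-\int f_z\,\mathrm dP_t\Big],\qquad z\in\mathbb R^d.$$

If $(X_t)$ is a Markov chain of monotone type, then $Z_t=(\mathbb X_{t-1},X_t)$ satisfies (A2) with $d=p+1$ and the natural filtration. In this case $M_n=\sqrt n\,U_n$, so the following theorem contains (1.2).

**Theorem 3.1.** *For all $d\in\mathbb N$ and $\delta\in(0,2)$, there is a constant $C=C(d,\delta)$ such that, under* (A2)*, for all $n\in\mathbb N$ and $\lambda>0$,*

$$P\Big(\max_{s\le n}\sup_{z\in\mathbb R^d}|M_s(z)|>\lambda\sqrt n\Big)\le Ce^{-(2-\delta)\lambda^2}.$$

For i.i.d. vectors $Z_t$, this is the inequality of Kiefer (1961). The number 2 cannot be increased, since in that case $M_n(z)/\sqrt n$ can have the limit $\mathcal N(0,1/4)$. The upper bound in the law of the iterated logarithm of Chung (1949) carries over as well.

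**Corollary 3.1.** *If an infinite sequence $(Z_t)$ satisfies* (A2)*, then almost surely*

$$\limsup_{n\to\infty}\frac{\sup_z|M_n(z)|}{\sqrt{n\log\log n}}\le\frac1{\sqrt2}.$$

Without a stationary law, distances between indices have to be measured by the sample. Let

$$D(z,z')=\#\{t\le n: f_z(Z_t)\ne f_{z'}(Z_t)\}.$$

**Theorem 3.2.** *There is a constant $C=C(d)$ with the following property. Suppose that* (A2) *holds, let $1\le m\le n$ and $r\ge0$, and put $L=\log(en/m)+r$. Then, with probability at least $1-e^{-r}$,*

$$\sup_{D(z,z')\le m}|M_n(z)-M_n(z')|\le C\big(\sqrt{mL}+L\big).$$

Stochastic equicontinuity in the empirical metric thus holds uniformly over all chains of monotone type. In the stationary case, a Gaussian limit follows without any rate of dependence.

**Theorem 3.3.** *Let $(X_t)$ be a stationary and ergodic Markov chain of monotone type. Then $U_n$ converges in distribution in $\ell^\infty(\mathbb R^{p+1})$ to a tight centered Gaussian process $U$ with covariance function*

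$$\mathrm E\big\{I(\mathbb X_0\preceq x)I(\mathbb X_0\preceq x')\,[F(y\wedge y'\mid X_0)-F(y\mid X_0)F(y'\mid X_0)]\big\}. \tag{3.1}$$

## 4. Bootstrap approximations and finite-sample inference

### 4.1. Triangular arrays

**Theorem 4.1.** *For each $n$, let $(X_t^{(n)})$ be a stationary Markov chain of monotone type with transition distribution function $F_n$, and suppose that the marginal laws are tight. Let $F_n\to F$ locally uniformly on $\mathbb R^2$, where $F$ is a jointly continuous transition distribution function with exactly one stationary law. Then the process* (1.1)*, formed from $(X_t^{(n)})$ and $F_n$, converges in distribution to the Gaussian process with covariance* (3.1) *under $F$.*

The $F_n$ may be discrete, as they are in the residual bootstrap without smoothing. No dependence bound for the bootstrap chain has to be verified. The theorem concerns the process centered at the kernel that generates the chain, so terms caused by re-estimating parameters need a separate expansion.

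One may also take $F_n=F+n^{-1/2}H$. For alternatives satisfying its assumptions, Theorem 4.1 gives the convergence which Neumann and Paparoditis (2008, Section 4.3) left open in their conjecture on local power. Contiguity is not required.

### 4.2. Composite hypotheses

Let $\mathcal M_0$ be any family of transition distribution functions on a common state space, each generating chains of monotone type. It may be parametric, semiparametric or the class of all kernels satisfying (A1).

For $F'\in\mathcal M_0$, let $S_n(F')$ be the statistic computed with $F'$ in (1.1). Let $c_n(F')$ be its $(1-\alpha)$-quantile when the chain is generated by $F'$ from the observed value of $X_{1-p}$. Following the principle of maximized Monte Carlo tests (Dufour (2006)), reject $\mathcal M_0$ if

$$S_n(F')>c_n(F')\quad\text{for all }F'\in\mathcal M_0.$$

Such a test always keeps its level. The difficulty is that a single member of $\mathcal M_0$ with large critical values can destroy its power. Theorem 3.1 rules this out. With $F$ denoting the true transition distribution function, put

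$$\Delta_n=\inf_{F'\in\mathcal M_0}\sup_{x,y}\Big|\frac1n\sum_{t=1}^nI(\mathbb X_{t-1}\preceq x)[F(y\mid X_{t-1})-F'(y\mid X_{t-1})]\Big|.$$

**Theorem 4.2.** *The test has level at most $\alpha$ for every $n$. Let $\lambda_a=\{\log(C/a)\}^{1/2}$, with $C=C(p+1,1)\geq1$ from Theorem* 3.1*. If the data form a Markov chain of monotone type, then for every $\beta\in(0,1)$, outside an event of probability at most $\beta$, the test rejects whenever*

$$\Delta_n>\frac{\lambda_\alpha+\lambda_\beta}{\sqrt n}.$$

### 4.3. Estimation of the transition law

For an interval $J$, let $N(J)=\#\{1\le t\le n:X_{t-1}\in J\}$. If $N(J)\geq1$, let $\bar F(y\mid J)$ be the average of $I(X_t\le y)$ over these $t$. At an observed state $x$, the isotonic least-squares estimator is

$$\widehat F(y\mid x)=\min_{a\le x}\max_{b\ge x}\bar F(y\mid[a,b]).$$

For conditionally independent responses, it was studied by Mösching and Dümbgen (2020).

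**Corollary 4.1.** *There is a universal constant $C$ such that the following holds under* (A1)*. Let $\alpha\in(0,1)$ and $\Lambda=C\log(en/\alpha)$. With probability at least $1-\alpha$,*

$$\Big|\bar F(y\mid J)-\frac1{N(J)}\sum_{t:X_{t-1}\in J}F(y\mid X_{t-1})\Big|\le\sqrt{\frac{\Lambda}{N(J)}} \tag{4.1}$$

*for all $y$ and all intervals $J$ with $N(J)\ge1$, and*

$$\sup_y\frac1n\sum_{t=1}^n|\widehat F(y\mid X_{t-1})-F(y\mid X_{t-1})|\le5\Big(\frac\Lambda n\Big)^{1/3}. \tag{4.2}$$

Up to the logarithm, the cube-root rate of monotone regression therefore holds at the observed states of every chain satisfying (A1).

## 5. A bracketing theorem

In this section, $X_0,X_1,\ldots$ satisfies (A1), and $P_x$ and $\mathrm E_x$ refer to the chain started at $x$.

**Theorem 5.1.** *For every $\kappa\in(0,1)$, there is an integer $q=q(\kappa)$ with the following property. Suppose that* (A1) *holds and let $n,j\in\mathbb N$. For each word $w\in\{1,\ldots,15\}^j$ and each $0\le t<n$, there are functions $\ell_t^w,u_t^w:\mathbb R\to\{0,1\}$, depending measurably on $X_0,\ldots,X_{t-1}$, and there is a random variable $N_j\geq0$, such that:*

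(i) *for every $z\in\mathbb R$, there is a word $w$, which may depend on the whole path, with*

$$\ell_t^w\le I(\cdot\le z)\le u_t^w\quad\text{for all }t<n,\qquad\sum_{t<n}(u_t^w-\ell_t^w)(X_t)\le j+N_j;$$

(ii) $\mathrm EN_j^q\le2\,q!\,(2n)^q\kappa^j$.

The number 15 does not depend on $\kappa$. This is what produces the exponent $2-\delta$ in Theorem 3.1.

Let $\gamma=1-1/(2n)$, so that $\gamma^n\ge1/2$. Define the discounted occupation laws

$$\nu_x(B)=(1-\gamma)\sum_{t=0}^\infty\gamma^tP_x(X_t\in B),\qquad x\in\mathcal X.$$

Under (A1), the transition operator maps bounded nonincreasing functions to nonincreasing functions. Hence $\nu_x(-\infty,y]$ and $\nu_x(-\infty,y)$ are nonincreasing in $x$.

For an open interval $J=(a,b)$, possibly unbounded, which meets $\mathcal X$, put

$$h_-(J)=\inf_{x\in J\cap\mathcal X}\nu_x(-\infty,a],\qquad h_+(J)=\sup_{x\in J\cap\mathcal X}\nu_x(-\infty,b),$$

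and define the potential

$$\Phi(J)=h_+(J)-h_-(J).$$

Set $\Phi(J)=0$ if $J\cap\mathcal X=\varnothing$. Passing to a subinterval can only increase $h_-$ and decrease $h_+$. Moreover,

$$0<\nu_x(J)\le\Phi(J)\le1\qquad\text{for }x\in J\cap\mathcal X. \tag{5.1}$$

Let $T(J)=\inf\{t\ge0:X_t\in J\}$, and use the convention $\gamma^\infty=0$.

**Lemma 5.1.** *Let $0<\epsilon\le1/4$, $J=(a,b)$ and $x\in J\cap\mathcal X$. There are points*

$$a\le z_{-3}\le z_{-2}\le z_{-1}\le x\le z_1\le z_2\le z_3\le b,$$

*depending measurably on $(a,b,x)$, with the following property. Of the eight open intervals $J'$ between consecutive points of this list, six satisfy $\Phi(J')\le(1-\epsilon)\Phi(J)$, and the other two satisfy $\mathrm E_x\gamma^{T(J')}\le2\epsilon$.*

**Proof.** Write $\Phi=\Phi(J)$, $c_-=h_-(J)+\epsilon\Phi$ and $c_+=h_+(J)-\epsilon\Phi$. With the convention $\inf\varnothing=b$, define

$$\begin{aligned}
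z_1&=\inf\{y\in[x,b):\nu_x(-\infty,y]\ge c_+\},\\
z_2&=\inf\{v\in\mathcal X\cap(z_1,b):\nu_v(-\infty,z_1]\le c_-\},\\
z_3&=\inf\{v\in\mathcal X\cap(z_2,b):\nu_v(-\infty,b)\le c_+\}.
\end{aligned}$$

An interval that does not meet $\mathcal X$ satisfies both conclusions, so we consider only points $v\in\mathcal X$.

- If $v\in(x,z_1)$, then $\nu_v(-\infty,z_1)\le\nu_x(-\infty,z_1)\le c_+$. Thus $h_+\le c_+$ for this interval.
- If $v\in(z_1,z_2)$, then $\nu_v(-\infty,z_1]>c_-$. Thus $h_-\ge c_-$ for this interval.
- If $v\in(z_3,b)$, then $\nu_v(-\infty,b)\le c_+$ by monotonicity. Thus $h_+\le c_+$ for this interval.

Each of these three intervals therefore has potential at most $(1-\epsilon)\Phi$.

It remains to consider $J'=(z_2,z_3)$. For $v\in J'$, monotonicity gives $\nu_v(-\infty,z_1]\le c_-$, and the definition of $z_3$ gives $\nu_v(-\infty,b)>c_+$. Hence

$$\nu_v(z_1,b)\ge c_+-c_-=(1-2\epsilon)\Phi.$$

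If $J'$ is nonempty, then $z_1<b$, and right continuity gives $\nu_x(-\infty,z_1]\ge c_+$. Consequently $\nu_x(z_1,b)\le h_+(J)-c_+=\epsilon\Phi$. By the strong Markov property at $T(J')$,

$$\epsilon\Phi\ge\nu_x(z_1,b)\ge(1-2\epsilon)\Phi\;\mathrm E_x\gamma^{T(J')}.$$

Since $\Phi>0$ and $\epsilon\le1/4$, we obtain $\mathrm E_x\gamma^{T(J')}\le2\epsilon$.

The reflected chain $(-X_t)$ also satisfies (A1). Reflection replaces $(h_-,h_+)$ by $(1-h_+,1-h_-)$ and so preserves $\Phi$. Applying the construction to the reflected chain yields $z_{-1},z_{-2},z_{-3}$.

For measurability, choose a countable dense subset of $\mathcal X$ containing all points that are isolated in $\mathcal X$ from at least one side. By monotonicity, all infima and suprema over states may be restricted to this subset. The infimum defining $z_1$ may be restricted to rational $y$. □

**Proof of Theorem 5.1.** Take $\epsilon=\kappa/8$ and choose $q$ with $6(1-\epsilon)^q\le\kappa/2$. The eight intervals of Lemma 5.1 then satisfy

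$$\sum_{J'}\Phi(J')^q\,\mathrm E_x\gamma^{T(J')}\le\{6(1-\epsilon)^q+4\epsilon\}\Phi(J)^q\le\kappa\,\Phi(J)^q. \tag{5.2}$$

(a) *A tree of cells.* Start with the single open cell $\mathbb R$, labelled by the empty word. When the chain first visits an open cell $J$, at the point $x$, split $J$ according to Lemma 5.1. Its children are the eight open intervals and the seven cut points, regarded as singletons. A cut point which repeats another one, or is an endpoint of $J$, is recorded as an empty cell. The children are labelled by appending $1,\ldots,15$ to the label of $J$. The depth of a cell is the length of its label. Singletons are never split.

An open cell contains no observation at the moment of its creation. It is therefore split exactly at time $T(J)$. For a fixed label this is a stopping time, taken to be infinite if the cell is never created, and the children are known at that time.

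(b) *Occupation of the cells.* Let $\mathcal J_j$ be the family of all open cells of depth $j$ that are ever created, and put

$$W_j=\sum_{J\in\mathcal J_j}\gamma^{T(J)}\Phi(J)^q.$$

Apply the strong Markov property and (5.2) to each of the finitely many labels of length $j$. This gives $\mathrm EW_{j+1}\le\kappa\,\mathrm EW_j$. Since $W_0=1$,

$$\mathrm EW_j\le\kappa^j. \tag{5.3}$$

Let $N(J)=\#\{0\le t<n:X_t\in J\}$. As in Kac's moment formula, and since $\gamma^n\ge1/2$,

$$N(J)^q\le2\,q!\sum_{T(J)\le t_1\le\cdots\le t_q<\infty}\gamma^{t_q}\prod_{i=1}^qI(X_{t_i}\in J).$$

Condition on the path up to $T(J)$ and sum successively over $t_q,\ldots,t_1$. By the Markov property and (5.1), each summation contributes a factor of at most $\Phi(J)/(1-\gamma)=2n\Phi(J)$. The conditional expectation of $N(J)^q$ is therefore at most

$$2\,q!\,(2n)^q\gamma^{T(J)}\Phi(J)^q.$$

Let $N_j=\max_{J\in\mathcal J_j}N(J)$, with $N_j=0$ if $\mathcal J_j$ is empty. Summing over the labels and using (5.3) proves (ii).

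(c) *The brackets.* Let $w$ be a word of length $j$. In the tree built from $X_0,\ldots,X_{t-1}$, let $C_t(w)$ be the deepest cell whose label is a prefix of $w$.

- If $C_t(w)=(a,b)$ is a nonempty open interval, put $\ell_t^w=I(\cdot\le a)$ and $u_t^w=I(\cdot<b)$.
- If $C_t(w)=\{a\}$, put $\ell_t^w=u_t^w=I(\cdot\le a)$.
- If $C_t(w)$ is empty, put $\ell_t^w=u_t^w=0$.

Given $z$, take the leaf containing $z$ in the tree built from $X_0,\ldots,X_{n-1}$. Truncate its label, or extend it arbitrarily, to a word $w$ of length $j$. Then $z\in C_t(w)$ for all $t<n$, and so $\ell_t^w\le I(\cdot\le z)\le u_t^w$.

The two functions differ at $X_t$ only if $C_t(w)$ is open and contains $X_t$. If this cell has depth less than $j$, then it is a leaf and is split at time $t$. This happens at most once for each of the depths $0,\ldots,j-1$. All remaining discrepancies are visits to the open cell with label $w$, and there are at most $N_j$ of them. This proves (i). □

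## 6. Proofs of auxiliary lemmas and main results

A sequence $g=(g_t)_{t\le n}$ of random functions on $\mathbb R^d$ is called *predictable* if $g_t$ is $\mathcal F_{t-1}\otimes\mathcal B^d$-measurable. For bounded predictable $g$, write

$$M_s(g)=\sum_{t=1}^s\Big[g_t(Z_t)-\int g_t\,\mathrm dP_t\Big],\qquad\|g\|_n=\sum_{t=1}^n|g_t(Z_t)|.$$

The following inequalities are known; for the second, compare Fan, Grama and Liu (2015).

**Lemma 6.1.** *Let $g$ be predictable and $v,m,r>0$. If $0\le g_t\le1$, then*

$$P\Big(\max_{s\le n}\pm M_s(g)>v\Big)\le e^{-2v^2/n}$$

*for either sign. If $|g_t|\le1$, then*

$$P\Big(\max_{s\le n}M_s(g)>2\sqrt{mr}+2r,\ \|g\|_n\le m\Big)\le e^{-r}. \tag{6.1}$$

**Proof.** The first assertion is the maximal Hoeffding–Azuma inequality. For the second, use $e^{a-a^2}\le1+a$ for $|a|\le1/2$. It shows that

$$\exp\Big\{\theta M_s(g)-\theta^2\sum_{t\le s}g_t(Z_t)^2\Big\}$$

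is a supermartingale for $0<\theta\le1/2$. By the maximal inequality, the event that $\max_sM_s(g)>\theta m+r/\theta$ and $\|g\|_n\le m$ has probability at most $e^{-r}$. Take $\theta=\min\{1/2,\sqrt{r/m}\}$. □

Put $K=15^{2d}$.

**Lemma 6.2.** *For every $A\ge1$, there are $\rho\in(0,1)$ and $C<\infty$, depending only on $A$ and $d$, with the following property. Under* (A2)*, for each $j\in\mathbb N$, there is a fixed list of at most $K^j$ pairs $(\ell,u)$ of predictable $\{0,1\}$-valued sequences such that, with probability at least $1-Ce^{-Aj}$, every $z\in\mathbb R^d$ has a pair in the list with*

$$\ell_t\le f_z\le u_t\quad(t\le n),\qquad\|u-\ell\|_n\le2d(j+n\rho^j), \tag{6.2}$$

$$M_s(u)-R_j\le M_s(z)\le M_s(\ell)+R_j\quad(s\le n), \tag{6.3}$$

*where $R_j=4dj+C\sqrt{jn\rho^j}$.*

**Proof.** Throughout, $C$ denotes constants depending only on $A$ and $d$.

(a) *Brackets for orthants.* We use Theorem 5.1 with $\kappa=e^{-A}/2$, and put $\rho=2^{-1/q}$. By Markov's inequality,

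$$P(N_i>n\rho^i)\le2^{q+1}q!\,e^{-Ai}. \tag{6.4}$$

For a coordinate satisfying (A1), Theorem 5.1 applies directly. Under (A1′), the two-step kernel satisfies (A1), so we apply the theorem separately to the observations at even and at odd times. Under (A1″), we apply it to the absolute values and to their negatives, and insert the resulting brackets in the identity

$$I(v\le z)=I(v\ge0)I(|v|\le z)+I(v<0)I(-|v|\le z).$$

Thus at most two trees are used for each coordinate. All brackets depend only on past values of that coordinate, and hence are predictable.

Multiply the lower brackets of the coordinates, and likewise the upper ones. At level $i$, this gives a list of at most $K^i$ pairs, indexed by tuples of words. The difference of two such products is at most the sum of the differences of their factors. By (6.4), outside an event of probability $Ce^{-Aj}$, for every $z$ and every $i\ge j$ there is a pair $(\ell^{(i)},u^{(i)})$ in the $i$th list satisfying (6.2) with $i$ in place of $j$.

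(b) *Chaining.* Let $j'$ be the smallest $i\ge j$ with $n\rho^i\le i$. For $j\le i<j'$, we have $n\rho^i>i\ge1$. Both pairs at levels $i$ and $i+1$ enclose $f_z$, so (6.2) shows that

$$\|\ell^{(i+1)}-\ell^{(i)}\|_n\le10dn\rho^i,\qquad\|u^{(i)}-u^{(i+1)}\|_n\le10dn\rho^i.$$

The two lists give at most $2K^{3i}$ differences of these forms. Apply (6.1) to each of them with $m=10dn\rho^i$ and $r=(A+3\log K)i$. Since $i\le\sqrt{in\rho^i}$, outside a further event of probability $Ce^{-Aj}$ we have

$$M_s(\ell^{(i+1)}-\ell^{(i)})\le C\sqrt{in\rho^i},\qquad M_s(u^{(i)}-u^{(i+1)})\le C\sqrt{in\rho^i}$$

for all $z$, all $s\le n$ and all $j\le i<j'$. The sum of these bounds is controlled by

$$\sum_{i\ge j}\sqrt{in\rho^i}\le\sqrt{jn\rho^j}\sum_{k\ge0}\sqrt{(1+k)\rho^k}\le C\sqrt{jn\rho^j}. \tag{6.5}$$

(c) *The last level.* Since $f_z-\ell_t^{(j')}\ge0$ everywhere, its integral with respect to $P_t$ is nonnegative. Hence

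$$M_s(z)-M_s(\ell^{(j')})\le\|u^{(j')}-\ell^{(j')}\|_n\le4dj'.$$

The same bound holds for $M_s(u^{(j')})-M_s(z)$. If $j'>j$, then

$$j'\le2(j'-1)\le2\sqrt{(j'-1)n\rho^{j'-1}}\le C\sqrt{jn\rho^j}$$

by (6.5). Adding the increments from (b) proves (6.3). □

**Proof of Theorem 3.1.** Since $|M_s(z)|\le n$, we may assume that $\lambda\le\sqrt n$. Choose $\eta\in(0,1/(4d))$, depending only on $d$ and $\delta$, such that

$$2(1-4d\eta)^2-\eta\log K>2-\delta. \tag{6.6}$$

Apply Lemma 6.2 with $A=2/\eta$ and $j=\lceil\eta\lambda^2\rceil$. The exceptional event has probability at most $Ce^{-2\lambda^2}$. Since $j\rho^j$ is bounded and $\lambda\le\sqrt n$,

$$R_j\le(4d\eta\lambda+C)\sqrt n.$$

By (6.3) and the first part of Lemma 6.1, the probability in the theorem is at most

$$Ce^{-2\lambda^2}+2K^{\eta\lambda^2+1}\exp\big\{-2[(1-4d\eta)\lambda-C]_+^2\big\}.$$

By (6.6), this is at most $C(d,\delta)e^{-(2-\delta)\lambda^2}$. □

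**Proof of Corollary 3.1.** Fix $b>1$ and $\delta\in(0,2)$. Apply Theorem 3.1 with $n=\lceil b^i\rceil$ and $\lambda^2=b\log i/(2-\delta)$, for $i\geq2$. The resulting bounds $Ci^{-b}$ are summable. By the Borel–Cantelli lemma, the upper limit is at most $b/\sqrt{2-\delta}$ almost surely. Let $b\downarrow1$ and $\delta\downarrow0$. □

**Proof of Theorem 3.2.** Note that $L\geq1$. Apply Lemma 6.2 with $A=1$ and $j=\lceil C_1L\rceil$, where $C_1=C_1(d)\ge1/\log(1/\rho)$ is chosen below. Then $n\rho^j\le m$ and $R_j\le C(\sqrt{mL}+L)$.

On the event of that lemma, let $(\ell,u)$ and $(\ell',u')$ belong to $z$ and $z'$, where $D(z,z')\le m$. By (6.2) and (6.3),

$$M_n(z)-M_n(z')\le M_n(\ell-u')+2R_j,\qquad\|\ell-u'\|_n\le m+4d(j+m).$$

Apply (6.1) to the at most $K^{2j}$ possible sequences $\ell-u'$, with $m+4d(j+m)$ in place of $m$ and $(1+2\log K)j$ in place of $r$. Since the condition $D(z,z')\le m$ is symmetric, this gives the asserted bound outside an event of probability $C_2e^{-j}$, where $C_2$ does not depend on $C_1$. As $j\ge C_1(1+r)$, this probability is at most $e^{-r}$ for sufficiently large $C_1$. □

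**Proof of Theorem 3.3.** The summands in (1.1) are bounded martingale differences. By the ergodic theorem, their averaged conditional covariances converge to (3.1). The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) and the Cramér–Wold device give convergence of the finite-dimensional distributions.

Let $\Pi$ be the stationary distribution function, and let $\Pi_{n,i}$ be the empirical distribution function of the $i$th coordinate of $Z_t=(\mathbb X_{t-1},X_t)$. The semimetric

$$\varrho(z,z')=\sum_{i=1}^{p+1}|\Pi(z_i)-\Pi(z_i')|$$

makes $\mathbb R^{p+1}$ totally bounded. Furthermore,

$$\frac{D(z,z')}n\le\varrho(z,z')+2\sum_{i=1}^{p+1}\|\Pi_{n,i}-\Pi\|_\infty. \tag{6.7}$$

The last sum tends to zero by the Glivenko–Cantelli theorem for ergodic sequences.

For $h\in(0,1/2)$, apply Theorem 3.2 with $m=2hn$ and $r=\log(1/h)$. With probability at least $1-h-o(1)$,

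$$\sup_{\varrho(z,z')\le h}|U_n(z)-U_n(z')|\le C\sqrt{h\log(1/h)}+o(1).$$

This is asymptotic equicontinuity. Together with total boundedness and finite-dimensional convergence, it implies the assertion; see van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7. □

**Proof of Theorem 4.1.** We use Lemma 4.2 of Neumann and Paparoditis (2008). It states that the finite-dimensional laws of stationary chains converge weakly if their marginals are tight and their kernels converge weakly, uniformly on compact sets, to a weakly continuous kernel with a unique stationary law. These conditions hold here. The limiting chain is ergodic by uniqueness, and $\Pi$ is continuous because $F$ is.

Let $\phi$ be a bounded function that is almost surely continuous under the limiting law of $Z_1$, and put $\mu=\mathrm E\phi(Z_1)$. Splitting the sample into blocks of length $k$ gives

$$\mathrm E\Big|\frac1n\sum_{t\le n}\phi(Z_t^{(n)})-\mu\Big|\le\mathrm E\Big|\frac1k\sum_{t\le k}\phi(Z_t^{(n)})-\mu\Big|+\frac{2k\|\phi\|_\infty}n.$$

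Let $n\to\infty$ and then $k\to\infty$. By weak convergence and the ergodic theorem, the left-hand side tends to zero.

For indicators of half-lines, this shows that the last sum in (6.7) tends to zero in probability, since $\Pi$ is continuous. In the averaged conditional covariances, $F_n$ may be replaced by $F$, by tightness and locally uniform convergence. They therefore converge in probability to (3.1). The proof of Theorem 3.3 now applies, because the constant in Theorem 3.2 does not depend on the kernel. □

**Proof of Theorem 4.2.** If $F\in\mathcal M_0$, rejection implies $S_n(F)>c_n(F)$. This event has conditional probability at most $\alpha$ given $X_{1-p}$.

By Theorem 3.1, $c_n(F')\le\lambda_\alpha$ for all $F'\in\mathcal M_0$ and all initial values. If the test does not reject, some $F'\in\mathcal M_0$ therefore satisfies $S_n(F')\le\lambda_\alpha$. The triangle inequality then gives

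$$\sqrt n\,\Delta_n\le S_n(F')+S_n(F)\le\lambda_\alpha+S_n(F).$$

Finally, $P(S_n(F)>\lambda_\beta)\le\beta$, again by Theorem 3.1. □

**Proof of Corollary 4.1.** Take $Z_t=(X_{t-1},X_t)$. Any interval $J$ can be replaced by an interval $(a,b]$ containing the same observations. For $z=(b,y)$ and $z'=(a,y)$, the left-hand side of (4.1) equals $|M_n(z)-M_n(z')|/N(J)$, and $D(z,z')\le N(J)$.

Apply Theorem 3.2 for $m=1,\ldots,n$, with $r=\log(n/\alpha)$. All $n$ bounds hold with probability at least $1-\alpha$, and in each of them $L\le2\log(en/\alpha)$. For $m=N(J)\ge L$, this gives (4.1). For $N(J)<L$, (4.1) is trivial once $C\geq2$, since its left-hand side is at most 1.

Now suppose that (4.1) holds, and fix $y$. Let $x_1\le\cdots\le x_n$ be the ordered values of $X_0,\ldots,X_{n-1}$. Put $\mu_i=F(y\mid x_i)$, with $\mu_i=1$ for $i\le0$ and $\mu_i=0$ for $i>n$. This sequence is nonincreasing.

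For $m\in\mathbb N$, take $a=x_{i-m}$ in the min–max formula for an upper bound, and $b=x_{i+m}$ for a lower bound. By (4.1),

$$\mu_{i+m}-\sqrt{\Lambda/m}\le\widehat F(y\mid x_i)\le\mu_{i-m}+\sqrt{\Lambda/m}.$$

If an index lies outside $\{1,\ldots,n\}$, the corresponding inequality is trivial. Since $\sum_{i=1}^n(\mu_{i-m}-\mu_{i+m})\le2m$, the average error is at most $2m/n+\sqrt{\Lambda/m}$. The choice $m=\lceil n^{2/3}\Lambda^{1/3}\rceil$ proves (4.2). □

## References

Bae, J. and Levental, S. (1995). Uniform CLT for Markov chains and its invariance principle: A martingale approach. *J. Theoret. Probab.* **8** 549–570.

Chung, K.L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. Amer. Math. Soc.* **67** 36–50.

Daley, D.J. (1968). Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete* **10** 305–317.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. *J. Econometrics* **133** 443–477.

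Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

Escanciano, J.C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. *J. Multivariate Anal.* **98** 1321–1336.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20**, no. 1.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. In *62nd IEEE Symposium on Foundations of Computer Science*.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Jerison, D.C. (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

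Koul, H.L. and Stute, W. (1999). Nonparametric model checks for time series. *Ann. Statist.* **27** 204–236.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* **2** 285–318.

Mineiro, P. and Howard, S.R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. In *Advances in Neural Information Processing Systems* **36**.

Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.* **14** 24–49.

Neumann, M.H. and Paparoditis, E. (2008). Goodness-of-fit tests for Markovian time series models: Central limit theory and bootstrap approximations. *Bernoulli* **14** 14–46.

Nishiyama, Y. (2000). Weak convergence of some classes of martingales with jumps. *Ann. Probab.* **28** 685–712.

Park, J.Y. and Whang, Y.-J. (2005). A test of the martingale hypothesis. *Stud. Nonlinear Dyn. Econom.* **9**, no. 2.

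Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

Stute, W. (1984). The oscillation behavior of empirical processes: The multivariate case. *Ann. Probab.* **12** 361–379.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, C., Heidari, M., Grama, A. and Szpankowski, W. (2023). Expected worst case regret via stochastic sequential covering. *Trans. Mach. Learn. Res.*
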